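\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\trace}{tr}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\ts}{^T}
\newcommand{\E}{\mathbb{E}}

\title{Error Bounds for Multilevel Trace Estimation\\ by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short, self-contained proof of the error bound of Hallman
and Troester for multilevel stochastic trace estimation. The original proof
rests on a concentration inequality obtained by the entropy method, and later
proofs of that inequality pass through Gaussian quadratic forms. We use a single
induction on the dimension, whose step completes a square and applies
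$\cosh\tau\le e^{\tau^2/2}$. It requires no entropy, decoupling, Gaussian
variables, or diagonalization. The full theorem follows, with the optimal
constant $4$ in place of $8$.
\end{abstract}

\section{Introduction}
Let a symmetric matrix $\widehat{\mat{A}}\in\mathbb{R}^{d\times d}$ be split
into symmetric parts $\mat{A}_1+\cdots+\mat{A}_L$. For positive integers
$\mat{m}=\{m_k\}_{k=1}^L$, we study how well
$\trace(\widehat{\mat{A}})$ is approximated by
\begin{equation}\label{eqn:estimator}
  \Gamma_{\mat{m}}=\sum_{k=1}^L\frac1{m_k}\sum_{i=1}^{m_k}
  \mat{z}^{(i,k)T}\mat{A}_k\mat{z}^{(i,k)},
\end{equation}
where the entries of all the vectors $\mat{z}^{(i,k)}$ are independent random
signs. Hallman and Troester \cite{HT} proposed this multilevel form of
Hutchinson's estimator \cite{Hutch}. In their application each $\mat{A}_k$ is a
group of terms in a Chebyshev expansion, and the inexpensive groups can be
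sampled more often than the others.

Their main theorem \cite[Theorem 4.2]{HT} bounds the probability that
$\Gamma_{\mat{m}}$ misses the trace by $\varepsilon$ or more, and gives sample
sizes that make this probability at most $\delta$. Its proof is a brief
reduction to an inequality of Cortinovis and Kressner \cite{CK}, which carries
nearly all of the difficulty. Our goal is to prove the theorem from first
principles, by an argument simpler than the known proofs of that inequality.

\subsection{Our approach}
The task is to bound $\E\exp(\frac12\mat{z}\ts\mat{J}\mat{z})$ for a symmetric
matrix $\mat{J}$ with zero diagonal and norm less than one. Every sign vector
satisfies $\mat{z}\ts\mat{z}=d$, so
\begin{equation}\label{eqn:flip}
  \mat{z}\ts\mat{J}\mat{z}=d-\mat{z}\ts(\mat{I}-\mat{J})\mat{z},
\end{equation}
and the form on the right is positive definite. Completing the square splits it
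into a term in the last sign alone and a form in the other $d-1$ signs whose
center has moved. We therefore prove a bound that holds for \emph{every}
center. The move then costs nothing, and the Frobenius norm of $\mat{J}$
accumulates one column at a time.

\subsection{Summary of contributions}
\begin{itemize}
  \item Lemma \ref{lem:shift} bounds the exponential moment of a shifted
  quadratic form by the induction just described.
  \item Theorem \ref{thm:main} deduces both assertions of
  \cite[Theorem 4.2]{HT}, with the constant $8$ lowered to $4$.
\end{itemize}
The contribution is the proof. As Section \ref{sec:gauss} explains, the constant
$4$ can also be derived from existing work.

\subsection{Outline}
Section \ref{sec:background} reviews earlier arguments. Sections
\ref{sec:square} and \ref{sec:bounds} contain the entire proof and use none of
the results reviewed. Section \ref{sec:compare} compares the methods, and
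Section \ref{sec:conclusion} concludes.

\subsection{Notation}
Bold capitals are matrices and bold lowercase letters are vectors. We write
$\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_2$ for the Euclidean or
operator norm. A random sign equals $1$ or $-1$ with probability $1/2$ each, and
a Rademacher vector has independent random signs as entries. For
$\mat{y}\in\mathbb{R}^d$, the vector of its first $d-1$ entries is $\mat{y}'$.

\section{Background}\label{sec:background}
The inequality behind the multilevel bound is an explicit version of the
Hanson--Wright inequality \cite{HW}. We recall two ways of proving it.

\subsection{The entropy method}
Hallman and Troester apply the following result \cite[Theorem 9]{CK} to a block
diagonal matrix with one block for each sample.

\begin{theorem}[Cortinovis/Kressner]\label{thm:CK}
If $\mat{B}\ne\mat{0}$ is symmetric with zero diagonal, $\mat{z}$ is a
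Rademacher vector, and $\varepsilon>0$, then
\[
  \Pr\left(|\mat{z}\ts\mat{B}\mat{z}|\ge\varepsilon\right)\le
  2\exp\left(\frac{-\varepsilon^2/8}
  {\|\mat{B}\|_F^2+\varepsilon\|\mat{B}\|_2}\right).
\]
\end{theorem}

The proof in \cite{CK} applies logarithmic Sobolev inequalities to both
$\mat{z}\ts\mat{B}\mat{z}$ and $\|\mat{B}\mat{z}\|_2^2$. It links the two by a
variational inequality for entropy, and uses a Herbst argument for each.

\subsection{Gaussian comparison}\label{sec:gauss}
Rudelson and Vershynin \cite{RV} prove the Hanson--Wright inequality, with an
unspecified constant, by decoupling the form and comparing it with a Gaussian
one. Ziemann \cite{Ziemann} dispenses with decoupling. By replacing the
coordinates one at a time, he shows that for $\mat{B}$ as above and $\tau\ge0$,
\begin{equation}\label{eqn:gauss}
  \E\exp(\tau\,\mat{z}\ts\mat{B}\mat{z})\le
  \E\exp(\tau\,\mat{g}\ts\mat{B}\mat{g}),
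\end{equation}
where $\mat{g}$ is a standard Gaussian vector. He then estimates the right side.
The resulting tail bound implies Theorem \ref{thm:CK}, and this is the simplest
earlier proof that we know.

Combining \eqref{eqn:gauss} with the Gaussian calculation in the proof of
\cite[Lemma 4]{CK} lowers the $8$ in Theorem \ref{thm:CK} to $4$. Sk\'orski
\cite{Skorski} has recently obtained the same constants for arbitrary symmetric
matrices and independent coordinates whose variance and sub-Gaussian variance
proxy both equal one. His theorem contains inequality \eqref{eqn:mgf} below. When
the diagonal vanishes, his proof also reduces to Gaussian replacement followed
by diagonalization.

\section{Completing the square}\label{sec:square}
We start in one dimension. Since $(2j)!\ge2^jj!$, comparing power series gives
$\cosh\tau\le e^{\tau^2/2}$. Hence for a random sign $\zeta$, any
$\xi\in\mathbb{R}$, and $0\le\sigma\le1$,
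\begin{equation}\label{eqn:scalar}
  \E\,e^{-\sigma(\zeta-\xi)^2/2}
  =e^{-\sigma/2}\,e^{-\sigma\xi^2/2}\cosh(\sigma\xi)\le e^{-\sigma/2},
\end{equation}
because $\sigma^2\le\sigma$. The bound does not depend on the center $\xi$, and
this property carries over to higher dimensions.

\begin{lemma}\label{lem:shift}
Let $\mat{J}\in\mathbb{R}^{d\times d}$ be symmetric with zero diagonal and
$\|\mat{J}\|_2\le\rho<1$, and let $\mat{z}$ be a Rademacher vector. For every
$\mat{x}\in\mathbb{R}^d$,
\begin{equation}\label{eqn:shift}
  \E\exp\left(-\tfrac12(\mat{z}-\mat{x})\ts(\mat{I}-\mat{J})
  (\mat{z}-\mat{x})\right)
  \le\exp\left(-\frac d2+\frac{\|\mat{J}\|_F^2}{4(1-\rho)}\right).
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $d$. The case $d=1$ is \eqref{eqn:scalar} with $\sigma=1$.
For $d>1$, write
\[
  \mat{J}=\begin{bmatrix}\mat{J}'&\mat{b}\\ \mat{b}\ts&0\end{bmatrix},\qquad
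  \mat{u}=(\mat{I}-\mat{J}')^{-1}\mat{b},\qquad
  \beta=\mat{b}\ts\mat{u}.
\]
Since $\|\mat{J}'\|_2\le\rho$, the matrix $\mat{I}-\mat{J}'$ is positive
definite and its inverse has norm at most $1/(1-\rho)$. Thus
$0\le\beta\le\|\mat{b}\|_2^2/(1-\rho)$. Completing the square, we have for all
$\mat{y}\in\mathbb{R}^d$
\begin{equation}\label{eqn:square}
  \mat{y}\ts(\mat{I}-\mat{J})\mat{y}
  =(\mat{y}'-y_d\mat{u})\ts(\mat{I}-\mat{J}')(\mat{y}'-y_d\mat{u})
  +(1-\beta)y_d^2.
\end{equation}
The left side is positive definite, so taking $\mat{y}'=\mat{u}$ and $y_d=1$
shows that $\beta<1$.

Now put $\mat{y}=\mat{z}-\mat{x}$. With $z_d$ fixed, average over $\mat{z}'$
using the induction hypothesis with center $\mat{x}'+(z_d-x_d)\mat{u}$. Then
average over $z_d$ using \eqref{eqn:scalar} with $\sigma=1-\beta$. This bounds
the left side of \eqref{eqn:shift} by
\[
  \exp\left(-\frac{d-1}2+\frac{\|\mat{J}'\|_F^2}{4(1-\rho)}
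  -\frac{1-\beta}2\right)
  \le\exp\left(-\frac d2
  +\frac{\|\mat{J}'\|_F^2+2\|\mat{b}\|_2^2}{4(1-\rho)}\right),
\]
and $\|\mat{J}'\|_F^2+2\|\mat{b}\|_2^2=\|\mat{J}\|_F^2$.
\end{proof}

By \eqref{eqn:flip}, the case $\mat{x}=\mat{0}$ of the lemma reads
\begin{equation}\label{eqn:mgf}
  \E\exp\left(\tfrac12\mat{z}\ts\mat{J}\mat{z}\right)
  \le\exp\left(\frac{\|\mat{J}\|_F^2}{4(1-\rho)}\right).
\end{equation}

\begin{remark}
Averaging one sign at a time with $\cosh\tau\le e^{\tau^2/2}$ is the classical
device behind the Azuma--Hoeffding inequality, and it is also how
\eqref{eqn:gauss} is proved. Triangularizing a positive definite form and
bounding each one-dimensional sum uniformly in its center is familiar from the
analysis of Gaussian sampling on lattices \cite{Klein,GPV}. Lemma
\ref{lem:shift} applies that idea to the cube $\{-1,1\}^d$.
\end{remark}

\section{Error bounds for multilevel methods}\label{sec:bounds}
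We can now prove the theorem of Hallman and Troester. What remains is Markov's
inequality, with the usual Bernstein choice of parameter, followed by the sample
size calculation of \cite{HT}.

\begin{theorem}\label{thm:main}
Let $\widehat{\mat{A}}=\sum_{k=1}^L\mat{A}_k$ with each
$\mat{A}_k\in\mathbb{R}^{d\times d}$ symmetric, and let $\mat{B}_k$ be the
off-diagonal part of $\mat{A}_k$. For every $\varepsilon>0$, the estimator
\eqref{eqn:estimator} satisfies
\begin{equation}\label{eqn:main}
  \Pr\left(|\Gamma_{\mat{m}}-\trace(\widehat{\mat{A}})|\ge\varepsilon\right)
  \le2\exp\left(\frac{-\varepsilon^2/4}
  {\sum_{k=1}^L\|\mat{B}_k\|_F^2/m_k
  +\varepsilon\max_{k}\|\mat{B}_k\|_2/m_k}\right),
\end{equation}
where the right side is read as zero if every $\mat{B}_k$ vanishes. Moreover,
let $0<\delta<1$, let $C_k>0$ be the cost of a sample at level $k$, and set
\[
  V_k=\|\mat{B}_k\|_F^2+\varepsilon\|\mat{B}_k\|_2,\qquad
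  \mu=4\varepsilon^{-2}\log(2/\delta)\sum_{k=1}^L\sqrt{V_kC_k}.
\]
If $m_k\ge\mu\sqrt{V_k/C_k}$ for all $k$, then the probability in
\eqref{eqn:main} is at most $\delta$.
\end{theorem}

\begin{proof}
Every sign vector satisfies
$\mat{z}\ts\mat{A}_k\mat{z}=\trace(\mat{A}_k)+\mat{z}\ts\mat{B}_k\mat{z}$, so the
error is
\[
  \Delta=\Gamma_{\mat{m}}-\trace(\widehat{\mat{A}})
  =\sum_{k=1}^L\sum_{i=1}^{m_k}
  \mat{z}^{(i,k)T}(\mat{B}_k/m_k)\,\mat{z}^{(i,k)}.
\]
If every $\mat{B}_k$ vanishes, then $\Delta=0$ and both claims hold. Otherwise
put
\[
  \nu=\sum_{k=1}^L\frac{\|\mat{B}_k\|_F^2}{m_k},\qquad
  \omega=\max_k\frac{\|\mat{B}_k\|_2}{m_k},\qquad
  \theta=\frac{\varepsilon}{\nu+\varepsilon\omega},\qquad
  \rho=\theta\omega,
\]
so that $1-\rho=\theta\nu/\varepsilon>0$. Applying \eqref{eqn:mgf} with
$\mat{J}=\pm\theta\mat{B}_k/m_k$ to each of the independent terms of $\Delta$
gives
\[
  \E\,e^{\pm\theta\Delta/2}
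  \le\exp\left(\frac{\theta^2\nu}{4(1-\rho)}\right)=e^{\theta\varepsilon/4}.
\]
By Markov's inequality,
$\Pr(\pm\Delta\ge\varepsilon)\le
e^{-\theta\varepsilon/2}e^{\theta\varepsilon/4}=e^{-\theta\varepsilon/4}$.
Adding the two tails proves \eqref{eqn:main}.

The condition on the sample sizes gives $V_k/m_k\le\sqrt{V_kC_k}/\mu$. Therefore
\[
  \nu+\varepsilon\omega\le\sum_{k=1}^L\frac{V_k}{m_k}
  \le\frac1\mu\sum_{k=1}^L\sqrt{V_kC_k}
  =\frac{\varepsilon^2}{4\log(2/\delta)},
\]
and the right side of \eqref{eqn:main} is at most $\delta$.
\end{proof}

The statement in \cite{HT} has $8$ in place of $4$, both in \eqref{eqn:main} and
in $\mu$. Its tail bound is larger and its condition on the $m_k$ is more
restrictive, so both of its assertions follow from Theorem \ref{thm:main}.

\begin{remark}
The $4$ in \eqref{eqn:main} cannot be replaced by any $\kappa\in(0,4)$. Take
$L=1$ and $\mat{A}_1=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$,
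so that $\Delta$ is twice the mean of $m_1$ independent random signs. Set
$\varepsilon=2\tau/\sqrt{m_1}$ and let $m_1\to\infty$. By the central limit
theorem, the bound with constant $\kappa$ would give
$\Pr(|g|\ge\tau)\le2e^{-2\tau^2/\kappa}$ for a standard normal $g$ and all
$\tau>0$. Since $\log\Pr(|g|\ge\tau)\sim-\tau^2/2$ as $\tau\to\infty$, this
forces $\kappa\ge4$.
\end{remark}

\section{Comparison with earlier proofs}\label{sec:compare}
Relative to \cite{HT,CK}, Lemma \ref{lem:shift} replaces all of the entropy
estimates, and the block diagonal embedding is no longer needed.

The Gaussian proofs \cite{Ziemann,Skorski} are much closer in length. They cover
more general variables and matrices, so we count only what they need for random
signs and a zero diagonal:
\begin{enumerate}
  \item an induction over the coordinates, which proves \eqref{eqn:gauss} from
  $\cosh\tau\le e^{\tau^2/2}$ and the moment generating function of a Gaussian;
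  \item the spectral theorem and rotational invariance, which turn the Gaussian
  form into a weighted sum of independent $\chi^2$ variables;
  \item the moment generating function of a $\chi^2$ variable;
  \item a second-order bound on $-\log(1-\tau)$ for both signs of $\tau$, summed
  over the eigenvalues, with the linear terms canceling because the trace is
  zero.
\end{enumerate}
Our proof also runs one induction and uses the same bound on $\cosh$. That
induction, however, ends at the required estimate \eqref{eqn:mgf}, and leaves no
second expectation to evaluate. The identity \eqref{eqn:square} and the bound
$\beta\le\|\mat{b}\|_2^2/(1-\rho)$ take the place of steps 2--4. Every
expectation in the proof is a finite average over signs.

Avoiding Gaussian variables also loses no precision. Let $\beta_j\in[0,1)$ be
the value of $\beta$ for the leading $j\times j$ block of $\mat{J}$, with
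$\beta_1=0$. The numbers $1-\beta_j$ are the pivots of $\mat{I}-\mat{J}$, and
their product is its determinant. If we carry the $\beta_j$ through the
induction without estimating them, we obtain the first inequality in
\[
  \E\exp\left(\tfrac12\mat{z}\ts\mat{J}\mat{z}\right)
  \le\prod_{j=1}^de^{\beta_j/2}
  \le\prod_{j=1}^d(1-\beta_j)^{-1/2}
  =\det(\mat{I}-\mat{J})^{-1/2}
  =\E\exp\left(\tfrac12\mat{g}\ts\mat{J}\mat{g}\right).
\]
The second follows from $1-\beta_j\le e^{-\beta_j}$, and it is strict unless
$\mat{J}=\mat{0}$. Thus for $0<\|\mat{J}\|_2<1$ the induction passes through a
strictly smaller bound than \eqref{eqn:gauss}.

\section{Conclusion}\label{sec:conclusion}
We have derived the multilevel error bound from a scalar inequality, a completed
square, and Markov's inequality. The step that makes this possible is to let the
center of the quadratic form vary in the induction hypothesis. Taking $L=m_1=1$
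in Theorem \ref{thm:main} also gives a proof of Theorem \ref{thm:CK}, so the
argument applies equally to the single-level analyses built on that inequality.

\begin{thebibliography}{9}

\bibitem{HT}
E.~Hallman and D.~Troester,
``A multilevel approach to stochastic trace estimation,''
arXiv:2103.10516, 2021.

\bibitem{Hutch}
M.~F. Hutchinson,
``A stochastic estimator of the trace of the influence matrix for Laplacian
smoothing splines,''
\emph{Comm. Statist. Simulation Comput.}, vol.~18, pp.~1059--1076, 1989.

\bibitem{CK}
A.~Cortinovis and D.~Kressner,
``On randomized trace estimates for indefinite matrices with an application to
determinants,''
\emph{Found. Comput. Math.}, vol.~22, pp.~875--903, 2022.
Results are numbered as in arXiv:2005.10009.

\bibitem{HW}
D.~L. Hanson and F.~T. Wright,
``A bound on tail probabilities for quadratic forms in independent random
variables,''
\emph{Ann. Math. Statist.}, vol.~42, pp.~1079--1083, 1971.

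\bibitem{RV}
M.~Rudelson and R.~Vershynin,
``Hanson--Wright inequality and sub-gaussian concentration,''
\emph{Electron. Commun. Probab.}, vol.~18, no.~82, pp.~1--9, 2013.

\bibitem{Ziemann}
I.~Ziemann,
``An elementary proof of the Hanson--Wright inequality,''
arXiv:2509.00881, 2025.

\bibitem{Skorski}
M.~Sk\'orski,
``A sharp Hanson--Wright inequality by diagonal tilting,''
arXiv:2612.51047.

\bibitem{Klein}
P.~Klein,
``Finding the closest lattice vector when it's unusually close,''
in \emph{Proc. 11th ACM--SIAM Symposium on Discrete Algorithms}, 2000,
pp.~937--941.

\bibitem{GPV}
C.~Gentry, C.~Peikert, and V.~Vaikuntanathan,
``Trapdoors for hard lattices and new cryptographic constructions,''
in \emph{Proc. 40th ACM Symposium on Theory of Computing}, 2008, pp.~197--206.

\end{thebibliography}

\end{document}
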